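# Quasi-P\*-Maps, P(τ, α, β)-Maps, and Complementarity Problems without Joint Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac proved that a strictly feasible complementarity problem in $R^n$ is solvable if its map is continuous and is either a quasi-$P_*$-map or a $P(\tau,\alpha,\beta)$-map. We study how far continuity can be relaxed. For single-valued quasi-$P_*$-maps, continuity in each variable separately is enough, and so is a weaker sign condition. For $P(\tau,\alpha,\beta)$-maps with $\alpha>0$ and $n\ge2$, even continuity on every hyperplane is not enough. The known theorem for upper hemicontinuous quasimonotone maps with compact convex values fails for every positive quasi-$P_*$ constant when $n\ge2$. Finally, without any continuity, a strictly feasible $P_*(\kappa)$-map in the plane has a weak solution of Minty type with constant $(1+\kappa)^3-1$, and this constant is the best possible. For $n\ge3$ and $\kappa>0$, there may be no weak solution with any constant.

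**Key Words.** Nonlinear complementarity problems, quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, separate continuity, hemicontinuity, weak solutions.

## 1. Introduction

Given a map $f:R^n\to R^n$, not necessarily continuous, we consider the complementarity problem of finding $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0. \tag{1}$$

We call $f$ strictly feasible if $f(u)>0$ for some $u\ge0$.

For generalized monotone maps, existence theorems need little continuity. Karamardian (Ref. 1) solved (1) for strictly feasible continuous pseudomonotone maps. Hadjisavvas and Schaible (Ref. 2) treated quasimonotone maps that are only hemicontinuous, that is, continuous along lines. Aussel and Hadjisavvas (Ref. 3) went on to set-valued quasimonotone maps that are upper sign-continuous in the sense of Ref. 4. A monotone map needs no continuity at all if its graph may be enlarged, by the work of Minty, Debrunner–Flor, and McLinden (Refs. 5–7).

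Starting from $P_*$-matrices and $P_*$-maps (Refs. 8–9), Zhao and Isac (Ref. 10) introduced quasi-$P_*$-maps, which include the quasimonotone maps, and $P(\tau,\alpha,\beta)$-maps. For continuous maps of either class, they proved that strict feasibility implies solvability. Their proofs use exceptional families of elements, and hence topological degree. Thus, their first theorem contains the complementarity case of Ref. 2 only for continuous maps. The later work on these classes known to us (e.g., Refs. 11–13) also assumes continuity. General existence theorems for discontinuous maps, such as those of Refs. 14–15, restrict the map on a full neighborhood of each point.

In this paper, we ask how much of the continuity in Ref. 10 is needed. The two classes behave in opposite ways. For a quasi-$P_*$-map, a sign condition along the $n$ coordinate lines through each point suffices. This gives one theorem containing Theorem 2.1 of Ref. 10 and the single-valued, strictly feasible cases of Refs. 2–3 for problem (1). For a $P(\tau,\alpha,\beta)$-map with $\alpha>0$ and $n\ge2$, one discontinuity that is invisible on every hyperplane can exclude even approximate solutions.

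The existence theorem is proved in Section 2, and the counterexample for $P(\tau,\alpha,\beta)$-maps is given in Section 3. In Section 4, we show that the existence theorem extends to maps whose values are boxes, but not to general convex values. In Section 5, we drop continuity entirely for $P_*$-maps. We find the exact constant for weak solutions in the plane and show that there is none in higher dimensions. Section 6 contains final remarks.

## 2. Separately Continuous Quasi-P\*-Maps

We write $e_i$ for the unit vectors, $e=\sum_ie_i$, and $t^+=\max\{t,0\}$, componentwise for vectors. For two pairs $(x,y)$ and $(x',y')$ in $R^n\times R^n$, put

$$p_i=(x_i-x_i')(y_i-y_i'),\qquad i=1,\dots,n.$$

A pair $(x,y)$ is complementary if $x\ge0$, $y\ge0$, and $x^Ty=0$. For a set-valued map, a solution of (1) is a complementary pair in the graph. Strict feasibility then means that the graph contains a pair $(u,v)$ with $u\ge0$ and $v>0$.

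**Definition 2.1.** See Refs. 9–10. A map, single-valued or set-valued, is a $P_*(\kappa)$-map, where $\kappa\ge0$, if any two pairs of its graph satisfy

$$\sum_ip_i+\kappa\sum_ip_i^+\ge0. \tag{2}$$

It is a quasi-$P_*$-map with constant $\tau\ge0$ if any two pairs of its graph satisfy

$$y'^T(x-x')>\tau\sum_ip_i^+\quad\Longrightarrow\quad y^T(x-x')\ge0. \tag{3}$$

The cases $\kappa=0$ and $\tau=0$ are monotonicity and quasimonotonicity. Also, (2) implies (3) with $\tau=\kappa$.

**Definition 2.2.** A map $f:R^n\to R^n$ is separately sign-continuous if the following hold for every $x\ge0$ and every $i$:

(a) if $f_i(x)>0$ and $x_i>0$, then $f_i(x-te_i)>0$ for some $t\in(0,x_i]$;

(b) if $f_i(x)<0$, then $f_i(x+te_i)<0$ for some $t>0$.

This holds if $f$ is continuous in each variable separately. It also follows from upper sign-continuity (Ref. 4), applied to the segments from $x$ to $x-x_ie_i$ and to $x+e_i$.

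**Lemma 2.1.**

(i) If $\sum_iw_ip_i\ge0$ for positive weights with $\max_iw_i\le(1+\kappa)\min_iw_i$, then (2) holds.

(ii) Let two pairs belong to the graph of a quasi-$P_*$-map with constant $\tau$. If $y'^T(x-x')$ and $y^T(x'-x)$ are both positive, then each is at most $\tau\sum_ip_i^+$.

**Proof.** In (i), we have $(\min_iw_i)\sum_i(-p_i)^+\le(\max_iw_i)\sum_ip_i^+$, which gives (2). Part (ii) is the contrapositive of (3), used in both orders. □

The next example shows that our hypotheses force neither continuity nor quasimonotonicity.

**Example 2.1.** Let $g(x)=(x_1+3(x_2-25)^+,\,x_2)$. Let $\lambda:R^2\to[1,2]$ be any function equal to $1$ outside the unit disc, and put $f=\lambda g$. The map $f$ is separately sign-continuous, although it need not be measurable.

Write $d=x-x'$. The products of $g$ satisfy $p_1+5p_2\ge\|d\|^2/2$. Since $\|f-g\|\le1$, those of $f$ satisfy $p_1+5p_2\ge0$ if $\|d\|\ge24$ or if both points lie outside the unit disc. Otherwise, both points have norm at most $25$. There $f(x)=\lambda(x)x$, which is quasimonotone. Hence, $f$ is a quasi-$P_*$-map with $\tau=4$. The points $(14,31)$ and $(16,29)$ show that it is not quasimonotone.

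Let $B_r=[0,r]^n$, where $r>0$. We say that $(x,y)$ solves the truncated problem on $B_r$ if $x\in B_r$ and, for every $i$,

$$y_i>0\ \Rightarrow\ x_i=0,\qquad\qquad y_i<0\ \Rightarrow\ x_i=r. \tag{4}$$

The following estimate is a box version of the one in Ref. 10.

**Lemma 2.2.** Let the graph of a quasi-$P_*$-map with constant $\tau$ contain $(u,v)$, where $u\ge0$ and $v>0$. If

$$r>(1+\tau)\,u^Tv\big/\min_iv_i, \tag{5}$$

then every pair of the graph that solves the truncated problem on $B_r$ is complementary.

**Proof.** Let $(x,y)$ be such a pair. By (5), $r>u_i$ for all $i$, so (4) gives $y_i(u_i-x_i)\ge0$. Thus, the products of $(x,y)$ and $(u,v)$ satisfy $p_i\le u_iv_i$.

If $(x,y)$ is not complementary, then $y_l<0$ and $x_l=r$ for some $l$. Then $y^T(x-u)<0$, whereas

$$v^T(x-u)\ge rv_l-u^Tv>\tau u^Tv\ge\tau\sum_ip_i^+.$$

This contradicts (3). □

In place of exceptional families, we use a covering form of the Brouwer theorem, related to the Poincaré–Miranda theorem and the Hex theorem (Ref. 16). The sets need not be open or closed.

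**Lemma 2.3.** Let $B_r$ be the union of sets $A_i^+\subset\{x:x_i>0\}$ and $A_i^-\subset\{x:x_i<r\}$, $i=1,\dots,n$. Then, for some $i$, one of $A_i^+$, $A_i^-$ meets the closure of the other.

**Proof.** Suppose not. With the convention $\operatorname{dist}(x,\emptyset)=1$, the continuous function

$$\phi_i(x)=\operatorname{dist}(x,A_i^-)-\operatorname{dist}(x,A_i^+)$$

is positive on $A_i^+$ and negative on $A_i^-$. By the Brouwer theorem, some $x\in B_r$ equals the projection of $x-\phi(x)$ onto $B_r$. If $x\in A_i^+$, this forces $x_i=0$. If $x\in A_i^-$, it forces $x_i=r$. Both are impossible. □

**Proposition 2.1.** Let $f$ be a separately sign-continuous quasi-$P_*$-map. For every $r>0$, some pair $(x,f(x))$ solves the truncated problem on $B_r$.

**Proof.** For $x\in B_r$, let $V(x)$ be the set of indices at which $(x,f(x))$ violates (4). Suppose that $V(x)$ is never empty. Put

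$$m(x)=\max_{j\in V(x)}|f_j(x)|>0,\qquad A_i^\pm=\{x\in B_r:\ i\in V(x),\ f_i(x)=\pm m(x)\}.$$

For all $x,\bar x\in B_r$ and all $j$, we have

$$(x_j-\bar x_j)f_j(x)\le|x_j-\bar x_j|\,m(x), \tag{6}$$

because the left-hand side can be positive only when $j\in V(x)$.

By Lemma 2.3, there are an index $i$, a sign $\epsilon$, a point $\bar x\in A_i^{\epsilon}$, and points $x^k\in A_i^{-\epsilon}$ with $x^k\to\bar x$. By Definition 2.2, there is $t>0$ such that

$$z=\bar x-\epsilon te_i\ge0,\qquad c=\epsilon f_i(z)>0.$$

Write $m_k=m(x^k)$, $h_k=\|x^k-\bar x\|_1$, and $C=\|f(z)\|_\infty\ge c$. No bound on $m_k$ is assumed. Using (6) and $f_i(x^k)=-\epsilon m_k$, we obtain

$$f(z)^T(x^k-z)\ge tc-Ch_k,\qquad f(x^k)^T(z-x^k)\ge(t-h_k)m_k. \tag{7}$$

Both right-hand sides are positive for large $k$.

Consider the products of $(x^k,f(x^k))$ and $(z,f(z))$. For large $k$, the two factors of $p_i$ have signs $\epsilon$ and $-\epsilon$, so $p_i<0$. For $j\ne i$, we have $z_j=\bar x_j$, and (6) gives $p_j\le|x_j^k-\bar x_j|(m_k+C)$. Hence,

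$$\sum_jp_j^+\le h_k(m_k+C).$$

Adding the inequalities (7) and applying Lemma 2.1(ii), we find

$$t(m_k+c)\le(1+2\tau)h_k(m_k+C).$$

Therefore $t\le(1+2\tau)h_kC/c\to0$, a contradiction. □

Proposition 2.1 and Lemma 2.2 give the main result of this section.

**Theorem 2.1.** If $f:R^n\to R^n$ is a strictly feasible, separately sign-continuous quasi-$P_*$-map, then problem (1) has a solution.

**Corollary 2.1.** Theorem 2.1 of Ref. 10 remains true if continuity is replaced by hemicontinuity, or by continuity in each variable separately.

## 3. P(τ, α, β)-Maps Continuous on Every Hyperplane

**Definition 3.1.** See Ref. 10. Let $\tau\ge0$, $\alpha\ge0$, and $0\le\beta<1$. A map $f$ is a $P(\tau,\alpha,\beta)$-map if, for all $x\ne x'$, the products of $(x,f(x))$ and $(x',f(x'))$ satisfy

$$(1+\tau)\max_ip_i+\min_ip_i\ge-\alpha\|x-x'\|^\beta. \tag{8}$$

Recall that $x$ solves (1) exactly when the componentwise minimum $\min\{x,f(x)\}$ vanishes.

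**Theorem 3.1.** Let $n\ge2$, $\tau\ge0$, $\alpha>0$, and $0\le\beta<1$. There is a strictly feasible $P(\tau,\alpha,\beta)$-map $f:R^n\to[-1,1]^n$ such that:

(i) $f$ is continuous except at one point;

(ii) the restriction of $f$ to every affine hyperplane is continuous;

(iii) $\|\min\{x,f(x)\}\|_\infty\ge1$ for all $x\in R^n$.

**Proof.** We hide the discontinuity in a thin horn, as in the classical examples of Genocchi–Peano type (see Ref. 17).

*Step 1. Construction.* Put $m=\min\{x_1^+,1\}$. For $x_1>0$, put

$$w_j=(x_j-m^j)/m^{n+1},\quad j=2,\dots,n,\qquad\rho=\max_j|w_j|.$$

Define

$$h_1(x)=-1+(x_1-1)^++4(1-\rho)^+,$$

$$h_j(x)=x_j-m^j+(2-\rho)^+w_j,\qquad j=2,\dots,n,$$

where the terms containing $\rho$ are omitted for $x_1\le0$.

These terms vanish outside $Z=\{x:x_1>0,\ \rho<2\}$. The closure of $Z$ meets $\{x:x_1\le0\}$ only at the origin. Hence, $h$ is continuous away from the origin.

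Consider a hyperplane $c^Tx=0$, and let $k$ be the first index with $c_k\ne0$. For $x\in Z$ tending to $0$,

$$c^Tx=c_kx_1^k+O(x_1^{k+1})\ne0.$$

Thus, the hyperplane misses $Z$ near the origin, and $h$ is continuous on it.

*Step 2. We have $\|h(x)\|_\infty\ge1/2$ everywhere.* If $x_1\le0$, then $h_1=-1$. For $x_1>0$, the numbers $x_j-m^j$ and $w_j$ have the same sign, and there are four cases.

- If $\rho\le1/2$, then $h_1\ge1$.
- If $1/2\le\rho\le1$, then $\max_{j\ge2}|h_j|\ge\rho$.
- If $\rho\ge1$ and $x_1\le1$, then $h_1=-1$.
- If $\rho\ge1$ and $x_1\ge1$, then $m=1$ and $\max_{j\ge2}|h_j|\ge\rho$.

Note also that, for every $i$, $h_i\ge1$ when $x_i\ge3$, and $h_i\le-1$ when $x_i\le-3$.

*Step 3. Scaling.* For $0<\varepsilon\le1/3$, let $f(x)$ be the projection of $2h((x-2e)/\varepsilon)$ onto $[-1,1]^n$. Then (i) and (ii) hold, $\|f(x)\|_\infty=1$ for all $x$, and

$$f_i(x)=1\ \text{ if }x_i\ge2+3\varepsilon,\qquad f_i(x)=-1\ \text{ if }x_i\le2-3\varepsilon. \tag{9}$$

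In particular, $f(3e)=e>0$. At each $x$, either some $f_i(x)=-1$, or some $f_i(x)=1$, in which case $x_i>1$ by (9). This proves (iii).

Suppose that $p_i<0$, say $x_i>x_i'$ and $f_i(x)<f_i(x')$. By (9), $2-3\varepsilon<x_i'<x_i<2+3\varepsilon$. Consequently, every product satisfies

$$p_i\ge-2(6\varepsilon)^{1-\beta}\|x-x'\|^\beta.$$

Inequality (8) follows once $2(2+\tau)(6\varepsilon)^{1-\beta}\le\alpha$. □

**Corollary 3.1.** Fix $n,\tau,\alpha,\beta$. Problem (1) is solvable for all strictly feasible, separately continuous $P(\tau,\alpha,\beta)$-maps on $R^n$ if and only if $\alpha=0$ or $n=1$. The same is true for hemicontinuous maps.

**Proof.** If $\alpha=0$, then (8) implies (2) with $1+\kappa=n(1+\tau)$, so Theorem 2.1 applies. If $n=1$, then either $0$ is a solution or $f$ has a zero in $(0,u)$. Theorem 3.1 covers the other cases. □

## 4. Set-Valued Quasi-P\*-Maps

A set-valued map is upper hemicontinuous if its restriction to every line is upper semicontinuous.

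**Proposition 4.1.** Let $F$ be a strictly feasible, upper hemicontinuous quasi-$P_*$-map on $R^n$ with constant $\tau$ and with nonempty compact convex values. Problem (1) has a solution if either (i) $\tau=0$, or (ii) every value of $F$ is a product of intervals.

**Proof.** By Lemma 2.2, it suffices to solve the truncated problem.

(i) We use the following case of the existence theorem of Ref. 3. If $F$ is quasimonotone and upper hemicontinuous on a nonempty compact convex set $B$, with nonempty compact convex values, then some $x\in B$ and $y\in F(x)$ satisfy $y^T(x'-x)\ge0$ for all $x'\in B$. For $B=B_r$, this is (4).

(ii) Let $f(x)$ be the element of least norm in $F(x)$. If $f_i(x)\ne0$, then all elements of $F(x)$ have an $i$th component of that same sign. By upper hemicontinuity, so do all elements of $F(x\pm te_i)$ for small $t$. Hence, Proposition 2.1 applies to $f$. □

These two cases cannot be combined into one statement for all constants and all convex values.

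**Theorem 4.1.** Let $n\ge2$ and $\kappa>0$. There is a strictly feasible, upper hemicontinuous $P_*(\kappa)$-map on $R^n$, with nonempty compact convex values, for which (1) has no solution.

**Proof.** It suffices to treat $n=2$, since further components can be set equal to $1$. Put $K=1+\kappa$, $s=x_1+x_2-2$, $t=x_1-x_2$, and

$$\Phi(x)=2\max\Big\{s,\ \sqrt{t^2+(\min\{s,0\})^4}\Big\}-t.$$

The square root is the Euclidean norm of a pair of nonnegative convex functions, so $\Phi$ is convex. Moreover, $\Phi(e)=0$, and $\Phi>0$ elsewhere.

The directional derivative at $e$ is given by $\max\{2s-t,\,t,\,-3t\}$. Thus, $\partial\Phi(e)$ is the triangle with vertices $(1,3)$, $(1,-1)$, $(-3,3)$. At other points there are two cases.

*Case 1: $s>0$.* Here $\Phi=\max\{2s-t,\,t,\,-3t\}$. So $\partial\Phi(x)$ is a vertex of the triangle or one of its two edges through $(1,3)$. These edges are parallel to the axes.

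*Case 2: $s\le0$ and $x\ne e$.* Here $\Phi$ is differentiable, with

$$\nabla\Phi(x)=\frac{2t\,(1,-1)+4s^3\,(1,1)}{\sqrt{t^2+s^4}}-(1,-1).$$

As $x\to e$ along a ray, this tends to $(1,-1)$, $(-1,1)$, or $(-3,3)$, according as $t>0$, $t=0$, or $t<0$.

Let $\psi(y)=(y_1,\ y_2+\kappa y_2^+)$ and $G(x)=\psi(\partial\Phi(x))$. Applying $\psi$ preserves $p_1$ and multiplies $p_2$ by a number in $[1,K]$. Since $\partial\Phi$ is monotone, $G$ is a $P_*(\kappa)$-map by Lemma 2.1(i). It is upper semicontinuous with compact values. For $x\ne e$, its values are points or segments. Also,

$$G(e)=\{y:\ y_1\le1,\ \ y_2\le3K,\ \ y_1+y_2\ge0,\ \ Ky_1+y_2\ge0\}.$$

Because $K>1$, the origin is an extreme point of this convex set.

Define $F(x)=G(x)$ for $x\ne e$, and

$$F(e)=\operatorname{conv}\{(1,3K),\ (1,-1),\ (-1,K),\ (-3,3K)\}.$$

These four points lie in $G(e)\setminus\{0\}$. Hence, $F(e)\subset G(e)$ and $0\notin F(e)$. In particular, $F$ is a $P_*(\kappa)$-map.

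By Cases 1 and 2, along any ray ending at $e$, the values of $F$ are bounded near $e$ and all their cluster points lie in $F(e)$. Thus, $F$ is upper hemicontinuous. It is strictly feasible, since $F(2e)=\{(1,3K)\}$.

Finally, let $(x,y)$ be a complementary pair in the graph of $F$. Since $\psi$ preserves the signs of components, $(x,\psi^{-1}(y))$ is a complementary pair in the graph of $\partial\Phi$. So $x$ minimizes $\Phi$ on $R^2_+$. This forces $x=e$, and then $y=0$, which is not in $F(e)$. □

## 5. Case Where No Continuity Is Assumed

With no continuity, even a monotone step function on $R$ can be strictly feasible and have no solution. The usual remedy is to fill in the jump, which leads to the following notion.

**Definition 5.1.** A complementary pair $(\xi,\zeta)$ is a weak solution for $f$ with constant $\kappa'\ge0$ if, for every $x\in R^n$, the pairs $(x,f(x))$ and $(\xi,\zeta)$ satisfy (2) with $\kappa'$ in place of $\kappa$.

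Every solution for a $P_*(\kappa)$-map gives a weak solution with constant $\kappa$. Conversely, if $f$ is separately continuous, then testing at $x=\xi\pm te_i$ and letting $t\to0$ shows that a weak solution has $\zeta=f(\xi)$. For $\kappa'=0$, the definition is the familiar one from monotone extension theory (Refs. 5–7).

**Theorem 5.1.** Every strictly feasible $P_*(\kappa)$-map $f:R^2\to R^2$ has a weak solution with constant $\kappa'=(1+\kappa)^3-1$.

**Proof.** Put $K=1+\kappa$. Let $W(x)$ be the closed set of complementary pairs that satisfy the required inequality with $(x,f(x))$. We must show that these sets have a common point.

*Step 1. Compactness.* Let $u\ge0$ and $v=f(u)>0$. For $(\xi,\zeta)\in W(u)$, we have $p_i=u_iv_i-u_i\zeta_i-v_i\xi_i$. Hence, $v^T\xi\le K^3u^Tv$, so $\xi$ is bounded.

At $x=e$, the products are $(1-\xi_i)f_i(e)-\zeta_i$. On $W(u)\cap W(e)$ they are bounded above, so (2) bounds $\zeta$ as well. Thus, $W(u)\cap W(e)$ is compact, and it suffices to treat finitely many graph points $(x^k,y^k)$.

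*Step 2. Reduction to three points.* This step follows the method of Debrunner and Flor (Ref. 6). The complementary pairs are $z(t)=(t^+,(-t)^+)$, $t\in R^2$. Suppose that each $z(t)$ violates the inequality with at least one $(x^k,y^k)$. Normalizing the amounts of violation gives continuous weights $\omega_k(t)\ge0$ with sum $1$. By the Brouwer theorem, some $t$ satisfies

$$t=\sum_k\omega_k(t)(x^k-y^k).$$

Put $(X^k,Y^k)=(x^k,y^k)-z(t)$ and $c^k=X^k-Y^k$. Then $\sum_k\omega_k(t)c^k=0$. By the Carathéodory theorem, there are three violated points, with repetition allowed, such that after renumbering

$$0\in\operatorname{conv}\{c^1,c^2,c^3\}.$$

By Lemma 2.1(i), the violations give

$$X_1^kY_1^k+\mu X_2^kY_2^k<0\qquad\text{for all }\mu\in[K^{-3},K^3],\quad k=1,2,3. \tag{10}$$

In the plane, (2) implies that $p_1+\mu p_2\ge0$ for $\mu=K$ or for $\mu=1/K$. Choose such a number $\mu_{kl}=\mu_{lk}$ for each two of our three graph points. Expanding the products and using (10), we get

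$$X_1^kY_1^l+X_1^lY_1^k+\mu_{kl}(X_2^kY_2^l+X_2^lY_2^k)<0,\qquad k\ne l. \tag{11}$$

*Step 3. An obstruction.* Let $J\subset\{1,2,3\}$. Call positive numbers $m_k$, $k\in J$, admissible if $m_k^2\in[K^{-3},K^3]$ and $m_km_l=\mu_{kl}$ for distinct $k,l\in J$. We claim that admissible numbers satisfy

$$0\notin\operatorname{conv}\{(c_1^k,\ m_kc_2^k):\ k\in J\}. \tag{12}$$

Otherwise, there are convex weights $\lambda_k$ such that

$$A:=\sum_k\lambda_kX_1^k=\sum_k\lambda_kY_1^k,\qquad B:=\sum_k\lambda_km_kX_2^k=\sum_k\lambda_km_kY_2^k.$$

Then (10) and (11) give the contradiction

$$A^2+B^2=\sum_{k,l\in J}\lambda_k\lambda_l\,(X_1^kY_1^l+m_km_lX_2^kY_2^l)<0.$$

*Step 4. A deformation.* Two of the three numbers $\mu_{kl}$ are equal, say $\mu_{12}=\mu_{13}=\mu$. Put $\nu=\mu_{23}\in\{\mu,1/\mu\}$. For $\rho$ between $1$ and $\mu/\nu$, let

$$\Delta(\rho)=\operatorname{conv}\{(c_1^1,\ \rho c_2^1),\ c^2,\ c^3\}.$$

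The origin never lies on a segment joining two of these three points. For $J=\{2,3\}$, this follows from (12) with $m_2=m_3=\sqrt\nu$. For $J=\{1,l\}$, it follows from (12) with $m_1=\sqrt{\mu\rho}$ and $m_l=\sqrt{\mu/\rho}$, which are admissible and have ratio $\rho$.

Hence, whenever $0\in\Delta(\rho)$, the triangle is nondegenerate and contains $0$ in its interior. The set of such $\rho$ is therefore both open and closed in the parameter interval. It contains $1$, so $0\in\Delta(\mu/\nu)$.

Now take $m_1=\mu/\sqrt\nu$ and $m_2=m_3=\sqrt\nu$. These are admissible, because $m_1^2\in\{\mu,\mu^3\}$. Since $m_1/m_2=\mu/\nu$, we have contradicted (12). □

The next theorem shows that neither the constant nor the dimension can be improved.

**Theorem 5.2.** Let $\kappa>0$.

(i) If $0\le\kappa'<(1+\kappa)^3-1$, then some strictly feasible $P_*(\kappa)$-map on $R^2$, taking only four values, has no weak solution with constant $\kappa'$.

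(ii) If $n\ge3$, then some strictly feasible $P_*(\kappa)$-map on $R^n$ has no weak solution with any constant.

**Proof.** We say that $x$ excludes $(\xi,\zeta)$ if the products of $(x,f(x))$ and $(\xi,\zeta)$ are all nonpositive and one is negative. An excluded pair is not a weak solution with any constant.

(i) Put $K=1+\kappa$. Choose successively $q$, $a$, $\delta>0$, $b$, and $L>0$ with

$$\max\{K,1+\kappa'\}<q<K^3,\qquad K^{-2}<a<K/q,\qquad a(q+\delta)<K,$$

$$1/(Ka)<b<K,\qquad(1+aL)(q+\delta)\le K(1+L).$$

Note that $a<1$. Let $\sigma(x)=x_1-2+\max\{x_2,ax_2\}$. At two special points, both with $\sigma=0$, set

$$f(1,1)=(q,1),\qquad f(2+aL,-L)=(-\delta,0).$$

Elsewhere, set $f(x)=T(b,1)$ if $\sigma(x)>0$, and $f(x)=-T(b,1)$ if $\sigma(x)\le0$, where $T$ is large. The point $(1,1)$ shows strict feasibility.

The products of the two special points are $-(1+aL)(q+\delta)$ and $1+L$, so they satisfy (2). Any other two points with different values can be ordered so that $\sigma(x)\ge\sigma(x')$ and $w=f(x)-f(x')>0$. For each of the five possible vectors $w$, we have $w_1/w_2\to b$ as $T\to\infty$. Also,

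$$\sigma(x)-\sigma(x')=(x_1-x_1')+\ell(x_2-x_2')\qquad\text{for some }\ell\in[a,1].$$

Hence, $p_1+\ell(w_1/w_2)p_2\ge0$. For large $T$, the coefficient of $p_2$ lies in $[1/K,K]$. By Lemma 2.1(i), $f$ is a $P_*(\kappa)$-map.

Let $(\xi,\zeta)$ be complementary. If $\xi_1<2$, then it is excluded by $(2,0)$ when $\xi_2=0$, and by $(2+aL,-L)$ when $\zeta_2=0$. If $\xi_1\ge2$, then $\zeta_1=0$, and the point $(1,1)$ gives $p_1\le-q$ and $p_2=1-\xi_2-\zeta_2\le1$. Since $q>1+\kappa'$, the pair is not a weak solution with constant $\kappa'$.

(ii) It suffices to treat $n=3$. For larger $n$, set the further components of $f$ equal to $1$, and test only at points with $x_j=\xi_j$ for $j>3$. Put $\delta=\min\{\kappa,1\}/4$ and

$$\sigma(x)=x_3-x_1-x_2-1,\qquad g_\theta(x)=(2+x_2-\theta,\ \ 2-x_1-\theta,\ \ \theta).$$

A direct calculation gives

$$(x-x')^T[g_\theta(x)-g_{\theta'}(x')]=(\theta-\theta')[\sigma(x)-\sigma(x')]. \tag{13}$$

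At the points $P=(1,0,2)$ and $Q=(0,-1,0)$, both with $\sigma=0$, set

$$f(P)=g_0(P)-\delta e_3=(2,1,-\delta),\qquad f(Q)=g_0(Q)+\delta e_3=(1,2,\delta).$$

Elsewhere, set $f=g_1$ if $\sigma>0$, and $f=g_{-1}$ if $\sigma\le0$. Then $f(0,0,2)=e$, so $f$ is strictly feasible.

By (13), $f$ would be monotone if $\delta$ were $0$. When exactly one of two points is $P$ or $Q$, the perturbation only multiplies $p_3$ by $1\pm\delta$, so Lemma 2.1(i) gives (2). For $P$ and $Q$ together, the products are $1,-1,-4\delta$. Hence, $f$ is a $P_*(\kappa)$-map.

Suppose that no point excludes the complementary pair $(\xi,\zeta)$. If $\xi_3=0$, then $\xi+e_3/2$ has $\sigma<0$ and excludes it. Thus, $\xi_3>0$ and $\zeta_3=0$.

Let $\theta=\pm1$, and let $(x_1,x_2)$ be either

$$(\xi_1,\xi_2)\qquad\text{or}\qquad(2-\theta-\zeta_2,\ \ \zeta_1-2+\theta).$$

For both choices and any $x_3$, the pairs $(x,g_\theta(x))$ and $(\xi,\zeta)$ have $p_1=p_2=0$. If $\theta\sigma(x_1,x_2,\xi_3)>0$, then $f=g_\theta$ at $(x_1,x_2,\xi_3-\theta t)$ for small $t>0$. That point gives $p_3=-t$ and excludes the pair. Therefore, $\theta\sigma(x_1,x_2,\xi_3)\le0$.

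In each choice, $x_1+x_2$ does not depend on $\theta$. Using both signs of $\theta$, we obtain

$$\xi_1+\xi_2=\xi_3-1=\zeta_1-\zeta_2.$$

In particular, $\zeta_1\ge\xi_1$, so complementarity gives $\xi_1=0$. Two cases remain.

*Case 1: $\zeta_2\le2$.* The products at $Q$ are $0$, $-(1+\xi_2)(2-\zeta_2)$, and $-\delta\xi_3$. So $Q$ excludes the pair.

*Case 2: $\zeta_2>2$.* Then $\xi=(0,0,1)$ and $\zeta_1=\zeta_2>2$. The products at $P$ are $2-\zeta_1$, $0$, and $-\delta$. So $P$ excludes the pair.

Both cases contradict our supposition. □

## 6. Final Remarks

The two strict feasibility theorems of Ref. 10 have similar proofs, but they depend on continuity in different ways. The quasi-$P_*$ inequality carries sign information from a coordinate line to a whole neighborhood. A positive error term $\alpha\|x-x'\|^\beta$, however small, destroys this property when $n\ge2$. Theorems 4.1 and 5.2 show that two further features of the monotone theory are lost as soon as $\kappa>0$.

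Proposition 2.1 uses the finiteness of $\tau$ in its last line, and we do not know what happens without such a constant. Specifically, let $n\ge3$, and let $f$ be separately continuous with $\max_ip_i>0$ for all $x\ne x'$. Must the truncated problem on $B_r$ have a solution?

## References

1. KARAMARDIAN, S., *Complementarity Problems over Cones with Monotone and Pseudomonotone Maps*, Journal of Optimization Theory and Applications, Vol. 18, pp. 445–454, 1976.
2. HADJISAVVAS, N., and SCHAIBLE, S., *Quasimonotone Variational Inequalities in Banach Spaces*, Journal of Optimization Theory and Applications, Vol. 90, pp. 95–111, 1996.
3. AUSSEL, D., and HADJISAVVAS, N., *On Quasimonotone Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 121, pp. 445–450, 2004.
4. HADJISAVVAS, N., *Continuity and Maximality Properties of Pseudomonotone Operators*, Journal of Convex Analysis, Vol. 10, 2003.
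5. MINTY, G. J., *Monotone (Nonlinear) Operators in Hilbert Space*, Duke Mathematical Journal, Vol. 29, pp. 341–346, 1962.
6. DEBRUNNER, H., and FLOR, P., *Ein Erweiterungssatz für monotone Mengen*, Archiv der Mathematik, Vol. 15, pp. 445–447, 1964.
7. MCLINDEN, L., *The Complementarity Problem for Maximal Monotone Multifunctions*, Variational Inequalities and Complementarity Problems, Edited by R. W. Cottle, F. Giannessi, and J. L. Lions, Wiley, pp. 251–270, 1980.
8. KOJIMA, M., MEGIDDO, N., NOMA, T., and YOSHISE, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, Springer, Vol. 538, 1991.
9. ZHAO, Y. B., and HAN, J. Y., *Exceptional Family of Elements for a Variational Inequality Problem and Its Applications*, Journal of Global Optimization, Vol. 14, pp. 313–330, 1999.
10. ZHAO, Y. B., and ISAC, G., *Quasi-P\*-Maps, P(τ, α, β)-Maps, Exceptional Family of Elements, and Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 105, pp. 213–231, 2000.
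11. ZHAO, Y. B., and ISAC, G., *Properties of a Multivalued Mapping Associated with Some Nonmonotone Complementarity Problems*, SIAM Journal on Control and Optimization, Vol. 39, pp. 571–593, 2000.
12. ZHAO, Y. B., and LI, D., *Strict Feasibility Conditions in Nonlinear Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 107, pp. 641–664, 2000.
13. ZHAO, Y. B., and SUN, D., *Alternative Theorems for Nonlinear Projection Equations and Applications to Generalized Complementarity Problems*, Nonlinear Analysis, Vol. 46, pp. 853–868, 2001.
14. YAO, J. C., and GUO, J. S., *Variational and Generalized Variational Inequalities with Discontinuous Mappings*, Journal of Mathematical Analysis and Applications, Vol. 182, pp. 371–392, 1994.
15. HERINGS, P. J. J., VAN DER LAAN, G., TALMAN, D., and YANG, Z., *A Fixed Point Theorem for Discontinuous Functions*, Operations Research Letters, Vol. 36, pp. 89–93, 2008.
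16. GALE, D., *The Game of Hex and the Brouwer Fixed-Point Theorem*, American Mathematical Monthly, Vol. 86, pp. 818–827, 1979.
17. CIESIELSKI, K. C., and MILLER, D., *A Continuous Tale on Continuous and Separately Continuous Functions*, Real Analysis Exchange, Vol. 41, pp. 19–54, 2016.
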